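\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{counterexample}[theorem]{Counterexample}
\newenvironment{assumption}[1]
{\par\medskip\noindent\textbf{Assumption #1.}\ \itshape}{\par\medskip}

\newcommand{\dt}{{\Delta t}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\eapp}{\epsilon_{\rm app}}
\newcommand{\eall}{\epsilon_{\rm all}}
\newcommand{\eloc}{\epsilon_{\rm loc}}
\newcommand{\Cocc}{C_{\rm occ}}

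\title{Sharp End-to-End Guarantees for Model-Free Continuous-Time RL\\
from Discrete-Time Off-Policy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a feedback control for an unknown diffusion in $\R^d$
from one batch of $n$ off-policy transitions of duration $\dt$. For $N$ steps
of PhiBE policy iteration (PhiBE-PI) with linear features and a large discount
rate, Yao, Zhang, Yang and Zhu bound the value gap by
$\widetilde O(2^{-N/2}+\dt+(n\dt)^{-1/[d(q+2)]})$ plus approximation and
localization errors, where $q$ measures action coverage. For the same
algorithm, under weaker assumptions, we obtain
$O(4^{-2^N}+\dt^2+(n\dt)^{-1})$. The diffusion may depend on the action, only
the optimal $Q$-function needs to be approximated, and its approximation
error enters linearly. The statistical term is minimax optimal, and the
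discretization term is attained.

We then show that PhiBE-PI can fail at small discount rates, and we analyze a
kernel-tested variant that works at every discount rate once the data cover a
sufficiently large ball. It needs no regularity of the greedy policies. Its
rate is $(\dt+(n\dt)^{-1/2})^\gamma$, where $\gamma\in[1,2]$ is a margin
exponent and $\gamma=1$ is always available. The statistical part of this rate
is minimax optimal for each $\gamma$.
\end{abstract}

\section{Introduction}

A controlled system often moves in continuous time while its state is recorded
only at sampling instants. Suppose that the state is a diffusion in $\R^d$
with unknown coefficients, that rewards are discounted at rate $\beta$, and
that the data are $n$ independent off-policy transitions of duration $\dt$.
The learner must turn this batch into a feedback policy, which is then judged
in continuous time. Short transitions reveal the generator with little bias,
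but each of them carries little information about the drift. We determine how
these two effects enter the value of the learned policy.

One approach works with a single state-action critic. The usual $Q$-function
loses its dependence on the action as $\dt\to0$ \cite{Tallec,JZ}. Building on
the PhiBE equations \cite{PhiBE,OptPhiBE}, the paper \cite{PhiBEQ} introduces
a critic without this defect and analyzes it at the population level. Yao,
Zhang, Yang and Zhu \cite{YZYZ} combine this critic with greedy improvement,
and their finite-sample analysis of the resulting algorithm, PhiBE-PI, is the
work closest to ours. If action balls of radius $h$ have sampling probability
at least of order $h^q$, then at a fixed large $\beta$ their Theorem~4.14 and
Remark~4.15 give
\begin{equation}\label{eq:old}
\|V^*-V^{\pi_N}\|_{L^2(\varrho)}
=\widetilde O\Bigl(R\bigl[2^{-N/2}+\dt+\eall^{2/[d(q+2)]}
+(n\dt)^{-1/[d(q+2)]}+e^{-R}\bigr]\Bigr).
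\end{equation}
Here $\varrho$ is supported in the ball $B_R$, and $\eall$ is the worst
approximation error over the critics of all greedy policies. The result
requires an action-independent diffusion and smooth greedy policies, and its
exponents deteriorate with $d$ and $q$.

A second approach learns a value function together with an advantage function.
For action-independent diffusion, Mou \cite{Mou} uses ellipticity to prove
oracle inequalities over function classes far more general than ours. These
inequalities concern estimation error, use trajectories from a known behavior
policy, and contain a discretization term of order $\dt^{1/2}$.

A third line of work shows that the value gap can be much smaller than the
estimation error. In discrete time this follows from a margin condition
\cite{HKU} or from curvature of the feature set \cite{DW}, and \cite{WBG}
proves minimax rates for continuous actions. In continuous time, logarithmic
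online regret is known for linear-quadratic models \cite{BGHZ}. Blanchet, Hao
and Xu \cite{BHX} obtain such regret uniformly in the time step for Euler
models. They verify their conditions for a model-based algorithm with
parametric drift and constant covariance, and their benchmark is the optimum
of the Euler model.

These results leave two questions open for a model-free learner with a fixed
batch. What is the true rate of PhiBE-PI against the continuous-time optimum?
Are a large discount rate and smooth greedy policies needed to learn at the
optimal rate?

We give three results. First, Theorem~\ref{thm:main} replaces \eqref{eq:old},
for the same algorithm and under weaker assumptions, by
\begin{equation}\label{eq:new}
O\Bigl(4^{-2^N}+\dt^2+\eapp+\frac1{n\dt}+e^{-\kappa R}\Bigr),
\qquad \kappa\asymp\sqrt\beta .
\end{equation}
The quantity $\eapp$ is controlled by the approximation error of $Q^*$ alone.
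In the setting of \eqref{eq:old} it is also $O(\eall^{2/(q+2)}+\dt)$. The last
term disappears when the features are valid on all of $\R^d$. Second,
Theorem~\ref{thm:kernel} treats every $\beta>0$, finite action sets and
discontinuous greedy policies, by testing the optimality equation against a
kernel. Third, Theorem~\ref{thm:lower} shows that no algorithm improves the
statistical rate in either result.

Several ingredients are borrowed. Policy iteration was identified with
Newton's method in \cite{PB}, and the passage from curvature to quadratic loss
is that of \cite{DW}. Moving the generator onto the sampling density by
integration by parts comes from \cite{PhiBE,YZYZ}, and the kernel loss is due
to \cite{FLL}. Our first observation is that the regularity assumed in
\cite{YZYZ} is already a curvature condition, so that the iteration can be
analyzed in coefficient space. For general $\beta$, the main new steps are an
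identification inequality derived from the maximum principle and an $O(\dt)$
consistency estimate for nonsmooth maxima of features.

Sections~\ref{sec:setup} and~\ref{sec:alg} describe the problem and the two
algorithms. Section~\ref{sec:theory} states the guarantees,
Section~\ref{sec:examples} shows their sharpness, and
Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in
the appendices.

\section{Problem setup}\label{sec:setup}

\subsection{The control problem and the off-policy batch}

Let $\cA\subset\R^m$ be compact. The dynamics and the generator are
\[
ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dB_t,\qquad
\cL^af=b(\cdot,a)\cdot\nabla f+\tfrac12\Sigma(\cdot,a):\nabla^2f,
\qquad\Sigma=\sigma\sigma^\top .
\]
A policy is a Borel map $\pi:\R^d\to\cA$, and
\[
V^\pi(s)=\E_s\int_0^\infty e^{-\beta t}r(s_t,\pi(s_t))\,dt,
\qquad V^*=\sup_\pi V^\pi .
\]
Under Assumption A1 below, every closed-loop equation has a weak solution
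\cite[Section~2.6]{Krylov}. Its law is unique when $\Sigma$ does not depend on
the action, by Girsanov's theorem. If the law is not unique, $V^\pi(s)$ denotes
the infimum over all weak solutions. We use the classical facts that
$V^*\in C^2(\R^d)$, that $\beta V^*=\max_a(r+\cL^aV^*)$, and that a Borel
maximizer $\pi^*$ is optimal \cite{Krylov,Safonov}; see also the proof of
\cite[Lemma~E.2]{YZYZ}.

The learner observes $n$ independent tuples $(s_i,a_i,r_i,s_i')$. Here
$(s_i,a_i)\sim\mu$, $r_i=r(s_i,a_i)$, and $s_i'$ is the state at time $\dt$
when the process starts at $s_i$ and the action is held at $a_i$. We write
$\E_n$ for the average over the batch and $\Delta s=s'-s$. Throughout,
$0<\dt\le1$, $\delta\in(0,1)$ and $\Lambda:=\log(e/\delta)$.

\subsection{Continuous-time $Q$-functions and greedy loss}

For $W\in C^2(\R^d)$, put
\[
Q_W(s,a):=\beta^{-1}\bigl(r(s,a)+\cL^aW(s)\bigr).
\]
The optimal critic of \cite{PhiBEQ} is $Q^*=Q_{V^*}$, and $\max_aQ^*=V^*$.
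Given features $\Phi(s,a)\in\R^{d_\phi}$, define
\[
H_\theta(s):=\max_{a\in\cA}\Phi(s,a)^\top\theta,\qquad
\ell^\pi_\theta(s):=H_\theta(s)-\Phi(s,\pi(s))^\top\theta\ge0 .
\]
We call $\ell^\pi_\theta$ the greedy loss, and we call $\pi$ greedy for
$\theta$ if this loss vanishes. Let $\Sph$ be the unit sphere of
$\R^{d_\phi}$. For each $u\in\Sph$ fix a greedy policy $\pi_u$, and set
$\Phi^u(s):=\Phi(s,\pi_u(s))$.

\section{PhiBE-PI and a Kernel-Tested Variant}\label{sec:alg}

\subsection{Linear PhiBE-PI}

We recall \cite[Algorithm~2]{YZYZ}. With the sampled generator
$\widehat\cL f:=\frac{\Delta s}{\dt}\cdot\nabla f(s)
+\frac{\Delta s\Delta s^\top}{2\dt}:\nabla^2f(s)$, set
\[
\widehat A_u:=\E_n\bigl[\Phi(\beta\Phi-\widehat\cL\Phi^u)^\top\bigr],\qquad
\widehat c:=\E_n[r\Phi],\qquad
\widehat\theta_u:=\widehat A_u^{-1}\widehat c .
\]
Starting from any $u_0\in\Sph$, the algorithm computes
$u_{k+1}=\widehat\theta_{u_k}/|\widehat\theta_{u_k}|$, and keeps
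$u_{k+1}=u_k$ if this is undefined. It returns $\pi_N:=\pi_{u_N}$. All steps
use the same batch.

\subsection{Kernel testing of the optimality equation}

If $H_\theta$ has a kink, sampled Hessians miss the singular part of
$\nabla^2H_\theta$. We therefore use a difference quotient in the equation
$\beta Q^*=r+\cL^a\max_{a'}Q^*$, and we enlarge the set of test functions.
With $z=(s,a)$, put
\[
\mathcal R_i(\theta):=\beta\Phi(z_i)^\top\theta-r_i
-\frac{H_\theta(s_i')-H_\theta(s_i)}{\dt},\qquad
k(z,z'):=\Phi(z)^\top\Phi(z')+e^{z\cdot z'} .
\]
The estimator is
\begin{equation}\label{eq:kernel}
\widehat\theta\in\operatorname*{arg\,min}_{\theta\in\R^{d_\phi}}\
\sum_{i,j=1}^nk(z_i,z_j)\mathcal R_i(\theta)\mathcal R_j(\theta),
\end{equation}
and its output $\widehat\pi$ is any policy that is greedy for
$\widehat\theta$. This is the loss of \cite{FLL} applied to the critic of
\cite{PhiBEQ}. It involves one critic, no model of $(b,\sigma)$, and no tuning
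parameter.

\section{End-to-End Error Decomposition and Main Guarantees}\label{sec:theory}

We first reduce the value gap to a greedy loss. We then bound the error of one
evaluation step and follow it through the iteration. The last subsection
treats the estimator \eqref{eq:kernel}.

\subsection{Master decomposition}

\begin{assumption}{A1 (Dynamics)}
On the product of $\R^d$ with a fixed neighborhood of $\cA$, the functions
$r,b,\sigma$ are $C^3$, with bounded derivatives of orders $0$ to $3$.
Moreover $\Sigma(s,a)\succeq\lambda_0I$ on $\R^d\times\cA$ for some
$\lambda_0>0$.
\end{assumption}

\begin{assumption}{A2 (Sampling)}
The sampling law is $\mu(s,a)\,ds\,\nu(da)$, where $\nu$ is a finite measure
on $\cA$. The functions $\mu(\cdot,a)$ are supported in a compact set $\cK$
and are uniformly bounded in $C^2(\R^d)$.
\end{assumption}

\begin{assumption}{A3 (Features)}
For an open set $\cO\supset\cK$, the map $\Phi$ is continuous on
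$\cO\times\cA$, and the functions $\Phi(\cdot,a)$ are uniformly bounded in
$C^2(\cO)$. Moreover $G:=\E[\Phi\Phi^\top]\succeq g_*I$ for some $g_*>0$.
\end{assumption}

\begin{assumption}{A4 (Greedy features; used only for PhiBE-PI)}
There is $L<\infty$ such that $\|\Phi^u\|_{C^2(\cO)}\le L$ and
$\|\Phi^u-\Phi^v\|_{C^2(\cO)}\le L|u-v|$ for all $u,v\in\Sph$.
\end{assumption}

The hypotheses of \cite[Theorem~4.14]{YZYZ} imply A1--A4, with $\nu$ equal to
Lebesgue measure. That theorem also assumes an action-independent covariance,
state and action coverage, and smoothness of the policies $\pi_u$ themselves.

We write $r_{\max},b_{\max},\sigma_{\max},B_\Phi$ for the assumed bounds on
$|r|,|b|,\|\sigma\|_{\rm op},|\Phi|$. Unless stated otherwise, constants depend
only on the dimensions, on $|\cK|$ and $\nu(\cA)$, and on the bounds in the
assumptions in force.

\begin{remark}[The scope of A4]\label{rem:scope}
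Suppose that $\Phi(s,\cdot)$ is Lipschitz and nonconstant for some $s\in\cO$.
Then A4 forces $d_\phi\le m+1$. Indeed, $u\mapsto\Phi^u(s)$ gives a continuous
selection of the subdifferential of the support function of
$\operatorname{conv}\Phi(s,\cA)$. That function is therefore differentiable
away from zero, so each supporting hyperplane meets this convex set in a
single point $\Phi^u(s)$. The set is not a point, so it has nonempty interior.
Its boundary has Hausdorff dimension $d_\phi-1$ and lies in $\Phi(s,\cA)$,
which has dimension at most $m$. Thus the features in \cite{YZYZ} cannot be
enriched freely. Theorem~\ref{thm:kernel} has no such restriction.
\end{remark}

\paragraph{Performance criterion.}
Fix a bounded probability density $\varrho$ and an open set
$\Omega\subset\cO$ with
$\operatorname{dist}(\operatorname{supp}\varrho,\Omega^c)\ge R$, where
$R\in(0,\infty]$. The setting of \cite{YZYZ} is $\Omega=B_{2R}$. We also allow
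$\Omega=\cO=\R^d$ with $R=\infty$. Let $\|\cdot\|_{p,\varrho}$ and
$\|\cdot\|_{p,\Omega}$ be the norms of $L^p(\varrho)$ and $L^p(\Omega)$. For
$p=\infty$ they denote suprema over $\operatorname{supp}\varrho$ and $\Omega$.
We fix $p$ in one of two ways:
\begin{itemize}
\item $p=\infty$, with no further condition;
\item $1\le p<\infty$, provided that $\Sigma$ is action-independent and
$\Omega$ is bounded. Constants may then depend on $p$ and $|\Omega|$.
\end{itemize}

\begin{definition}[Approximation error]
A \emph{comparison pair} $(W,\theta)$ consists of $\theta\in\R^{d_\phi}$ and
$W\in C^2(\R^d)$ with $|W|\le r_{\max}/\beta$. Put
$\mathcal E:=\max_a|Q_W-\Phi^\top\theta|+|W-H_\theta|$ and
\[
\epsilon(W,\theta):=\|Q_W-\Phi^\top\theta\|_{L^1(\mu)}
+\|W-H_\theta\|_{L^1(\cK)}+\|\mathcal E\|_{p,\Omega},\qquad
\eapp:=\inf_{(W,\theta)}\epsilon(W,\theta).
\]
\end{definition}

Let $\kappa>0$ solve
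$b_{\max}\kappa+\frac{d+1}2\sigma_{\max}^2\kappa^2=\beta$, and put
$\eloc:=4r_{\max}\beta^{-1}e^{1-\kappa R}$.

\begin{proposition}[Master decomposition]\label{prop:master}
Assume A1--A3 and let $\beta>0$. For every policy $\pi$ and every comparison
pair,
\[
\|V^*-V^\pi\|_{p,\varrho}
\le\Cocc\bigl(2\epsilon(W,\theta)+\|\ell_\theta^\pi\|_{p,\Omega}\bigr)+\eloc .
\]
Here $\Cocc=1$ if $p=\infty$, and
$\Cocc=C(1+\|\varrho\|_\infty)^{1/p}\ge1$ if $p<\infty$. If $d/2<p<\infty$,
one may instead take $\Cocc=C(1+\beta^{d/(2p)})$, which does not depend on
$\varrho$.
\end{proposition}

The proof is in Appendix~\ref{app:basic}. The decomposition involves only the
true dynamics. This avoids the first-order cost of passing to a surrogate
model and back.

\subsection{Policy-evaluation error}

\subsubsection{Approximation}

Let $\cL^a_\dt f(s):=\E[\widehat\cL f\mid s,a]$, let $V_\dt^\pi$ be the value
of $\pi$ under this generator, and let
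$Q_\dt^\pi:=\beta^{-1}(r+\cL^a_\dt V_\dt^\pi)$. The approximation error in
\cite[Theorem~4.14]{YZYZ} is
\[
\eall:=\sup_{u\in\Sph}\inf_\theta\|Q^{\pi_u}_\dt-\Phi^\top\theta\|_{*,u},
\qquad
\|f\|_{*,u}:=\|f\|_{L^2(\mu)}+\|f^u\|_{L^2(\bar\mu)}+\|f^u\|_{L^\infty(\cK)},
\]
where $f^u(s)=f(s,\pi_u(s))$ and $\bar\mu(s)=\int\mu(s,a)\,\nu(da)$. The
coverage assumption of that paper has two parts, both imposed a.e.\ on
$B_{2R}$. The marginal $\bar\mu$ is bounded below, and every ball of radius
$h\le h_A$ centered in $\cA$ has conditional probability at least
$c_h\in(0,1]$.

\begin{proposition}[Two bounds on $\eapp$]\label{prop:app}
\textup{(a)} Under A1--A3,
\[
\eapp\le C\inf_\theta
\bigl\|\max_a|Q^*-\Phi^\top\theta|\bigr\|_{p,\cK\cup\Omega}.
\]
\textup{(b)} Assume the hypotheses of \cite[Theorem~4.14]{YZYZ}, including
large $\beta$ and small $\dt$. Let $\Omega=B_{2R}$ and $2\le p<\infty$. Then
\[
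\beta\eapp\le C\inf_{0<h\le h_A}
\bigl\{(c_h^{-1/2}\beta\eall)^{2/p}+h\bigr\}+C\dt .
\]
If $c_h\ge c_{\rm ac}h^q$, the right side is at most
$C[(\beta\eall)^{2/(p+q)}+\dt]$.
\end{proposition}

The proof is in Appendix~\ref{app:approx}. Part (b) serves only for the
comparison with \eqref{eq:old}.

\subsubsection{One-batch evaluation}

Set
\[
\eta_\beta:=\sqrt{\frac\Lambda n}
+\frac1\beta\Bigl(\dt+\sqrt{\frac{\Lambda}{n\dt}}\Bigr).
\]

\begin{theorem}[Evaluation error]\label{thm:eval}
Assume A1--A4. There are $\beta_0,C_{\rm sam},C\ge1$ such that, if
\begin{equation}\label{eq:sample}
\beta\ge\beta_0,\qquad n\ge C_{\rm sam}(1+\beta^{-2}\dt^{-1})\Lambda,
\end{equation}
then the following holds on an event of probability at least $1-\delta$. All
$\widehat A_u$ are invertible. For any comparison pair with
$\epsilon:=\epsilon(W,\theta)\le1/\beta$, write $\theta=\rho u_*$ with
$\rho\ge0$ and $u_*\in\Sph$, and put $y:=\epsilon+\Lambda/(\beta n)$. Then
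$\rho\le C/\beta$ and
\begin{equation}\label{eq:eval}
|\widehat\theta_u-\theta|
\le C\Bigl[\rho\Bigl(\frac{|u-u_*|^2}\beta+\eta_\beta\Bigr)
+\sqrt{\rho y}+y\Bigr]\qquad\text{for all }u\in\Sph .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:eval}. Every fitted critic is compared with
the same vector $\theta$, so the critics of intermediate policies need not be
close to the feature span. Keeping the factors of $\rho$ will let us normalize
$\widehat\theta_u$ without a lower bound on $|\theta|$.

\subsection{Policy-iteration error}

\begin{theorem}[Quadratic convergence]\label{thm:pi}
Assume A1--A4 and \eqref{eq:sample}, with $\beta_0$ sufficiently large. On the
event of Theorem~\ref{thm:eval}, for every pair as in that theorem, every
$u_0$ and every $N\ge1$,
\[
\sup_{\cO}\ell_\theta^{\pi_N}
\le C\Bigl[\frac1\beta\Bigl(\frac{\beta_0}{4\beta}\Bigr)^{2^N}
+\frac{\eta_\beta^2}\beta+y\Bigr].
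\]
\end{theorem}

The proof is in Appendix~\ref{app:pi}.

\subsection{End-to-end main theorem}

\begin{theorem}[Sharp guarantee for PhiBE-PI]\label{thm:main}
Assume A1--A4 and \eqref{eq:sample}. With probability at least $1-\delta$,
simultaneously for all $u_0\in\Sph$ and $N\ge1$,
\[
\|V^*-V^{\pi_N}\|_{p,\varrho}
\le C\Cocc\Bigl[\frac1\beta\Bigl(\frac{\beta_0}{4\beta}\Bigr)^{2^N}+\eapp
+\frac1{\beta^3}\Bigl(\dt^2+\frac{\Lambda}{n\dt}\Bigr)
+\frac\Lambda{\beta n}\Bigr]+\eloc .
\]
The constants $C,\beta_0,C_{\rm sam}$ do not depend on
$\beta,n,N,\dt$ or $\delta$.
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:eval}, which does not depend on the
comparison pair. If $\epsilon(W,\theta)\le1/\beta$, insert
Theorem~\ref{thm:pi} into Proposition~\ref{prop:master}. Otherwise use
$0\le V^*-V^{\pi_N}\le2r_{\max}/\beta\le2r_{\max}\epsilon(W,\theta)$. Take the
infimum over pairs.
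\end{proof}

\begin{remark}[Comparison with \eqref{eq:old}]
Under the hypotheses behind \eqref{eq:old}, Theorem~\ref{thm:main} with $p=2$
and Proposition~\ref{prop:app}(b) give, at fixed $\beta$,
\[
\|V^*-V^{\pi_N}\|_{L^2(\varrho)}
=O\Bigl(4^{-2^N}+\dt+\eall^{2/(q+2)}+\frac{\Lambda}{n\dt}+e^{-\kappa R}\Bigr).
\]
The first-order term $\dt$ appears here only because $\eall$ refers to the
surrogate model. For $d\le3$ the constant can be taken independent of
$\varrho$. In any dimension the choice $p=d+1$ achieves this. It changes only
the exponent of $\eall$, which becomes $2/(d+1+q)\ge2/[d(q+2)]$.

If $Q^*$ lies in the feature span and $\Omega=\cO=\R^d$, then $\eapp=\eloc=0$.
Taking $\dt=n^{-1/3}$ and $N$ of order $\log\log n$ then gives a value gap
$O(n^{-2/3})$, uniformly on $\R^d$. The two $\dt$-dependent terms of
\eqref{eq:old} balance at $n^{-1/[d(q+2)+1]}$. Table~\ref{tab} summarizes the
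comparison.
\end{remark}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Error & Bound in \cite{YZYZ} & Theorem~\ref{thm:main} & Lower bound\\
\midrule
Finite batch & $\widetilde O((n\dt)^{-1/[d(q+2)]})$ & $(n\dt)^{-1}$
 & every algorithm\\
Time step & $\dt$ & $\dt^2$ & PhiBE-PI\\
Features & $\eall^{2/[d(q+2)]}$ & $\eapp$ & PhiBE-PI\\
Iteration & $2^{-N/2}$ & $4^{-2^N}$ & not claimed\\
Localization & $Re^{-R}$ & $e^{-\kappa R}$, or $0$ if $\Omega=\R^d$
 & not claimed\\
\bottomrule
\end{tabular}
\caption{Error terms at a fixed large discount rate. The lower bounds are in
Section~\ref{sec:examples}.}\label{tab}
\end{table}

\subsection{Arbitrary discount rates and nonsmooth greedy policies}

We now drop A4. Say that $\mu$ \emph{covers} an open ball $B$ if $\bar\mu>0$ on
$B$ and every nonempty relatively open subset of $B\times\cA$ has positive
probability. The coverage assumption of \cite{YZYZ} implies this for
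$B=B_{2R}$. For $\gamma\in[1,2]$, say that $\theta$ has \emph{margin}
$(\gamma,M)$ if
\[
\|\ell_\theta^\pi\|_{p,\Omega}\le M|\theta-\theta'|^\gamma
\quad\text{for every $\theta'$ and every $\pi$ greedy for $\theta'$.}
\]
If $\pi_\theta$ is greedy for $\theta$ and $\pi$ is greedy for $\theta'$, then
\begin{equation}\label{eq:greedy}
\ell^\pi_\theta(s)\le
\bigl(\Phi(s,\pi_\theta(s))-\Phi(s,\pi(s))\bigr)^\top(\theta-\theta').
\end{equation}
Hence every $\theta$ has margin $(1,2B_\Phi|\Omega|^{1/p})$, where
$|\Omega|^{1/\infty}:=1$. Larger exponents come from curvature or from action
gaps, as in \cite{DW,HKU,WBG}.

\begin{theorem}[Every discount rate]\label{thm:kernel}
Assume A1--A3 with $\cO=\R^d$, and fix any $\beta>0$. Let $R_0$ be the radius
in \eqref{eq:R0}, which depends only on $\beta$, $\Phi$ and the bounds in A1.
Suppose that $\mu$ covers $B_{R_0}$. There are $\eta_0,C>0$, depending only on
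$\beta,\Phi,\mu$ and the bounds in A1, with the following property. If
\[
\eta:=\dt+\sqrt{\Lambda/(n\dt)}\le\eta_0,
\]
then with probability at least $1-\delta$ the minimum in \eqref{eq:kernel} is
attained, and
\[
\|V^*-V^{\widehat\pi}\|_{p,\varrho}
\le C\Cocc(1+M)\bigl[\epsilon(W,\theta)+\eta^\gamma\bigr]+\eloc
\]
for every comparison pair such that $\theta$ has margin $(\gamma,M)$. In
particular, the gap is always $O(\eapp+\eta)+\eloc$. If $\beta$ exceeds a
threshold determined by A1--A3, the coverage condition can be omitted.
\end{theorem}

The proof is in Appendix~\ref{app:kernel}. For small $\beta$ the radius $R_0$
is $O(\beta^{-1}\log(1/\beta))$. Up to the logarithm, this is the distance
that a bounded drift can carry the state within the effective horizon.

\section{Examples and Lower Bounds}\label{sec:examples}

All examples have $d=1$, $\sigma=1$ and $\Omega=\cO=\R$, so that $\eloc=0$.
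Approximation errors and margins refer to $p=\infty$. The density $\varrho$ is
supported in $[-1,1]$, and we bound the smallest of our norms,
$\|\cdot\|_{1,\varrho}$, from below.

\subsection{Sharpness of the rates}

Fix $v\in C_c^\infty((-3,3))$ with $0\le v\le1$ and $v=1$ on $[-2,2]$. Fix
$g\in C_c^\infty(\R)$ with $g',g''\ge1+2\|v\|_{C^2}$ on $[-3,3]$. For
$\gamma\in[1,2]$, let $\cA\subset\R^2$ be the closed unit ball of the norm dual
to $\|\cdot\|_\gamma$, and set
\begin{equation}\label{eq:features}
\Phi(s,a)=g(s)e_1+v(s)a,\qquad\text{so that}\qquad
H_\theta=g\theta_1+v\|\theta\|_\gamma .
\end{equation}
Actions are sampled uniformly and independently of the state. The state
density is smooth, compactly supported, and positive on an interval that
contains $[-3,3]$ and may be as long as we wish. Then A2 and A3 hold, and $G$
is diagonal. For $\gamma=2$ we take $\pi_u\equiv u$. In this case A4 holds, as
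do the feature and sampling assumptions of \cite{YZYZ}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\beta>0$, $\gamma\in[1,2]$, $\delta<1/4$ and $n\dt\ge\log(1/(4\delta))$.
There are two models with the same reward, satisfying A1 with bounds that
depend only on $\min\{1,\beta\}$, with the following properties. In both,
$Q^*=\Phi^\top\theta$ for a vector $\theta$ with margin
$(\gamma,C\beta^{\gamma-1})$. For every possibly randomized algorithm, in one
of the two models its output $\pi$ satisfies, with probability at least
$\delta$,
\[
\|V^*-V^\pi\|_{1,\varrho}\ge
\frac1{450\max\{1,\beta\}^{1+\gamma}}
\Bigl(\frac{\log(1/(4\delta))}{n\dt}\Bigr)^{\gamma/2}.
\]
\end{theorem}

For $\gamma=2$ and $\delta\le1/8$, this matches the term
$\Lambda/(\beta^3n\dt)$ of Theorem~\ref{thm:main} in all of
$n,\dt,\beta,\delta$. That term dominates $\Lambda/(\beta n)$ when
$\beta^2\dt\le1$. For every $\gamma$ and fixed $\beta$, the bound matches the
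statistical term of Theorem~\ref{thm:kernel}.

\begin{proposition}[The deterministic terms are attained]\label{prop:bias}
Use \eqref{eq:features} with $\gamma=2$, and let $\beta$ be sufficiently large.

\textup{(a)} There is a model, with bounds in A1 independent of $\beta$ and
with $\eapp=0$, in which PhiBE-PI with $\E_n$ replaced by $\E$ satisfies
\[
\liminf_{N\to\infty}\|V^*-V^{\pi_N}\|_{1,\varrho}\ge C^{-1}\beta^{-3}\dt^2
\qquad\text{for all }0<\dt\le1 .
\]
\textup{(b)} For each $\alpha\in(0,1/\beta]$ there is a model with
$\eapp\le2\alpha$ in which $V^*-V^{\pi_u}\equiv\alpha$ for all $u\in\Sph$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\begin{remark}
In the experiment of \cite[Section~5.1]{YZYZ}, $Q^*$ lies in the feature span.
The mean gaps reported there for $n=2000,10000,50000$ at $\dt=0.02$,
multiplied by $n$, are $6.2$, $5.8$ and $6.6$. This agrees with the $1/n$ rate,
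although we have not checked that their choice $\beta=2$ exceeds $\beta_0$.
\end{remark}

\subsection{Failure of PhiBE-PI at small discount rates}

\begin{counterexample}
We adapt the value function $w(s)=2+\sin s$ of \cite[Section~5.1]{YZYZ}. Let
$\cA=[-1,1]$, with uniform actions independent of the state, and put
\[
\Phi=wa,\qquad b=a\cos s,\qquad r=\beta wa-a\cos^2s+\tfrac12\sin s .
\]
Then $r+\cL^aw=\beta wa$, so $V^*=w$ and $Q^*=\Phi$. Assumptions A1--A4 hold
for any smooth compactly supported state density. As $\dt\to0$ and
$n\dt\to\infty$, the estimates \eqref{eq:conc} give, in probability,
\[
3\widehat A_{-1}\to\beta\E[w^2]+\E[w\cos^2s]>0,\qquad
3\widehat c\to\beta\E[w^2]-\E[w\cos^2s].
\]
Under dilations of the state density, $\E[w^2]\to9/2$ and $\E[w\cos^2s]\to1$.
So if $\beta<2/9$ and the density is sufficiently spread out, then
$\widehat\theta_{-1}<0$ with probability tending to one. Started from
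$u_0=-1$, PhiBE-PI then returns $\pi\equiv-1$ for every $N$. By It\^o's formula
the gap of this policy is
$\E_s\int_0^\infty2\beta e^{-\beta t}w(s_t)\,dt\ge2$. Thus
Theorem~\ref{thm:main} does not extend to all $\beta$, however wide the
coverage, whereas Theorem~\ref{thm:kernel} applies to this model.
\end{counterexample}

\section{Conclusion}\label{sec:conclusion}

At large discount rates, the bias and variance of PhiBE-PI contribute
$\dt^2+(n\dt)^{-1}$ to its value gap, with exponents that do not depend on the
dimension or on action coverage. Testing the optimality equation against a
kernel gives optimal statistical rates at every discount rate and for
nonsmooth greedy policies.

Our results concern linear features of fixed dimension, and we do not optimize
the dependence on $d_\phi$. At small discount rates the constant in
Theorem~\ref{thm:kernel} comes from a compactness argument and is not explicit.
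The objective \eqref{eq:kernel} is nonconvex, and we make no claim about the
cost of minimizing it. An efficient method for small discount rates, with
explicit constants, remains open.

\appendix

\section{Consequences of the Assumptions}\label{app:basic}

\subsection{Proof of Proposition~\ref{prop:master}}

\emph{A barrier.} Let $\varphi_x(s):=\exp\sqrt{1+\kappa^2|s-x|^2}$. The
exponent has gradient of norm at most $\kappa$ and Hessian at most
$\kappa^2I$. The choice of $\kappa$ therefore gives
\begin{equation}\label{eq:barrier}
\cL^a\varphi_x\le\beta\varphi_x\ \text{ for all }a,\qquad
\varphi_x(x)=e,\qquad\varphi_x(s)\ge e^{\kappa|s-x|}.
\end{equation}
Start any closed-loop process at $x\in\operatorname{supp}\varrho$. For a finite
$T\le R$, let $\tau$ be its exit time from $B(x,T)\subset\Omega$. By
\eqref{eq:barrier} and optional stopping,
$\E e^{-\beta\tau}\le e^{1-\kappa T}$.

\emph{Verification.} By It\^o's formula, the return of this process minus
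$W(x)$ equals
\[
\E\int_0^\tau\beta e^{-\beta t}\bigl(Q_W(s_t,a_t)-W(s_t)\bigr)dt
+\E\Bigl[\int_\tau^\infty e^{-\beta t}r(s_t,a_t)\,dt
-e^{-\beta\tau}W(s_\tau)\Bigr].
\]
The second term has absolute value at most
$2r_{\max}\beta^{-1}e^{1-\kappa T}$. On $\Omega$ we have $Q_W-W\le\mathcal E$
for every action, and $Q_W-W\ge-\mathcal E-\ell_\theta^\pi$ at the action
$\pi(s)$. Put
$\mathcal G^\pi f(x):=\E_x\int_0^\infty\beta e^{-\beta t}(f1_\Omega)(s_t)\,dt$
for the process under $\pi$. Apply the identity to $\pi^*$ and to $\pi$, and
let $T\uparrow R$. This yields
\[
0\le V^*-V^\pi\le\mathcal G^{\pi^*}\mathcal E
+\mathcal G^\pi(\mathcal E+\ell_\theta^\pi)+\eloc
\qquad\text{on }\operatorname{supp}\varrho .
\]
The argument applies to the return of each weak solution, which settles the
case $p=\infty$.

\emph{Occupation bounds.} Let $p<\infty$. For a bounded, Lipschitz, uniformly
elliptic covariance and a bounded measurable drift, the transition density at
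time $t\le1$ is at most $Ct^{-d/2}\exp(-|x-s|^2/(Ct))$, where $C$ depends only
on these bounds \cite{Aronson,MPZ}. If $s_0\sim\varrho$, it follows that $s_t$
has density at most $C\|\varrho\|_\infty$ for $t\le1$. By the Markov property
its density is at most $C$ for $t>1$. Jensen's inequality gives
$\|\mathcal G^\pi f\|_{p,\varrho}^p\le
C(1+\|\varrho\|_\infty)\|f\|_{p,\Omega}^p$. Alternatively, H\"older's
inequality gives
$\E_x|f1_\Omega|(s_t)\le C\min\{1,t\}^{-d/(2p)}\|f\|_{p,\Omega}$. For $p>d/2$,
integrating against $\beta e^{-\beta t}$ gives the second value of $\Cocc$.
\qed

\subsection{The generator in weak form}

Let $\phi(s,a)$ take values in a Hilbert space and be $C^2$ in $s\in\cO$, with
state derivatives of orders $0,1,2$ bounded on $\cK\times\cA$. Writing
$\cL^{a*}$ for the formal adjoint, define
\[
\langle\phi,\cL f\rangle:=\iint f(s)\,\cL^{a*}(\mu\phi)(s,a)\,ds\,\nu(da),
\qquad
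F_\phi(\theta):=\E[\phi(\beta\Phi^\top\theta-r)]
-\langle\phi,\cL H_\theta\rangle .
\]
For $f\in C^2(\cO)$, integration by parts gives
$\langle\phi,\cL f\rangle=\E[\phi\,\cL^af]$.

\begin{lemma}\label{lem:weak}
Under A1--A3, with $C$ depending also on the bounds for $\phi$,
\[
|\langle\phi,\cL f\rangle|\le C\|f\|_{L^1(\cK)},\qquad
|F_\phi(\theta)|\le C(1+\beta)\,\epsilon(W,\theta)
\]
for every $f\in L^1(\cK)$ and every comparison pair.
\end{lemma}

\begin{proof}
The function $\cL^{a*}(\mu\phi)$ is bounded and vanishes for $s\notin\cK$,
which gives the first bound. Since $r=\beta Q_W-\cL^aW$, we have
$F_\phi(\theta)=\beta\E[\phi(\Phi^\top\theta-Q_W)]
+\langle\phi,\cL(W-H_\theta)\rangle$. This gives the second.
\end{proof}

\subsection{Increments}

\begin{lemma}\label{lem:incr}
Under A1, the variable $Z:=1+|\Delta s|^2/\dt$ satisfies $\E Z^k\le C^kk!$ for
all $k\ge1$. Moreover
$|\cL_\dt^af-\cL^af|\le C\dt\,(|\nabla f|+|\nabla^2f|)$ pointwise.
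\end{lemma}

\begin{proof}
Hold the action at $a$ and put $X_t=s_t-s$. The drift is bounded, and the
martingale part has quadratic variation at most $Ct$. So $X_\dt/\sqrt\dt$ is
sub-Gaussian, which gives the moment bound. By It\^o's formula,
\[
\E X_\dt=\int_0^\dt\E\,b(s_t,a)\,dt,\qquad
\E X_\dt X_\dt^\top=\int_0^\dt
\E\bigl[\Sigma(s_t,a)+b(s_t,a)X_t^\top+X_tb(s_t,a)^\top\bigr]dt .
\]
By Dynkin's formula, $\E\,b(s_t,a)$ and $\E\,\Sigma(s_t,a)$ are within $Ct$ of
their initial values. Also
$|\E[b(s_t,a)X_t^\top]|\le C|\E X_t|+C\E|X_t|^2\le Ct$. Divide by $\dt$.
\end{proof}

\subsection{Curvature}

Assume A4 and let $\theta=\rho u_*$. Applying \eqref{eq:greedy} with
$\theta'=\rho u$ gives
\begin{equation}\label{eq:curv}
0\le\ell_\theta^{\pi_u}\le\rho(\Phi^{u_*}-\Phi^u)^\top(u_*-u)
\le L\rho|u-u_*|^2\qquad\text{on }\cO .
\end{equation}

\section{Sample Complexity of One-Batch Evaluation}\label{app:eval}

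\subsection{A uniform deviation bound}

Write $x:=\Lambda/n$. We use Bernstein's inequality in a separable Hilbert
space \cite[Theorem~3.3]{Pinelis}: if $\E|Y|^k\le k!\,\omega^2B^{k-2}$ for all
$k\ge2$, then
\begin{equation}\label{eq:bern}
|(\E_n-\E)Y|\le C\bigl(\omega\sqrt{t/n}+Bt/n\bigr)
\quad\text{with probability at least }1-2e^{-t}.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $Y_u$, $u\in\Sph$, be Hilbert-space-valued functions of one transition such
that
\[
|Y_u|\le KZ,\qquad\E|Y_u-Y_v|^2\le K^2|u-v|,\qquad|Y_u-Y_v|\le K'Z|u-v| .
\]
If $x\le1$, then $\sup_u|(\E_n-\E)Y_u|\le C(K\sqrt x+K'x)$ with probability at
least $1-\delta$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, Lemma~\ref{lem:incr} and $\sqrt{(2k-2)!}\le2^kk!$,
\[
\E|Y_u-Y_v|^k\le K|u-v|^{1/2}(2K)^{k-1}(\E Z^{2k-2})^{1/2}
\le k!\,(CK)^k|u-v|^{1/2}.
\]
So \eqref{eq:bern} applies to $Y_u-Y_v$ with $\omega=CK|u-v|^{1/4}$ and
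$B=CK$. It applies to $Y_u$ with $\omega=B=CK$.

For $0\le j\le J:=\lceil\log_2(1/x)\rceil$, take a $2^{-j}$-net of $\Sph$ with
at most $(3\cdot2^j)^{d_\phi}$ points. Apply \eqref{eq:bern} with
$t=C(j+1)\Lambda$ to the points of level $j=0$, and to all pairs of points in
levels $j-1$ and $j$ at distance at most $3\cdot2^{-j}$. For large $C$ the
total failure probability is at most $\delta/2$. Telescoping along nearest net
points bounds the deviation at each point of level $J$ by
\[
CK\sum_{j=0}^J\Bigl(2^{-j/4}\sqrt{(j+1)x}+(j+1)x\Bigr)
\le CK\bigl(\sqrt x+(J+1)^2x\bigr)\le CK\sqrt x .
\]
Passing from level $J$ to $\Sph$ costs at most $K'x(\E_nZ+\E Z)$. By
\eqref{eq:bern}, $\E_nZ\le C$ with probability at least $1-\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eval}}

Let $A_u:=\E[\Phi(\beta\Phi-\cL^a\Phi^u)^\top]$ and $c:=\E[r\Phi]$. Then
$\|A_u-\beta G\|\le C$. By A4, Lemma~\ref{lem:chain} applies to
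$Y_u=\Phi(\widehat\cL\Phi^u)^\top$ with $K=K'=C\dt^{-1/2}$. By
Lemma~\ref{lem:incr}, $\E Y_u$ is within $C\dt$ of
$\E[\Phi(\cL^a\Phi^u)^\top]$. Apply also \eqref{eq:bern} to the bounded
variables $\Phi\Phi^\top$ and $r\Phi$. For any $\beta>0$ and $x\le1$ we obtain,
with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\sup_u\|\widehat A_u-A_u\|\le C\beta\eta_\beta,\qquad
|\widehat c-c|\le C\bigl(\sqrt{x\,\E r^2}+x\bigr).
\end{equation}
This is the event in the theorem. For large $\beta_0$ and $C_{\rm sam}$,
condition \eqref{eq:sample} makes $\eta_\beta$ and $1/\beta$ so small that both
$A_u$ and $\widehat A_u$ are within $\beta g_*/2$ of $\beta G$. Their inverses
then have norm at most $2/(\beta g_*)$.

Since $(\Phi^u)^\top\theta=H_\theta-\ell_\theta^{\pi_u}$, we have
$A_u\theta-c=F_\Phi(\theta)+\langle\Phi,\cL\ell^{\pi_u}_\theta\rangle$.
Lemma~\ref{lem:weak} and \eqref{eq:curv} give
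\begin{equation}\label{eq:newton}
|A_u\theta-c|\le C\beta\epsilon+C\rho|u-u_*|^2 .
\end{equation}
Taking $u=u_*$ shows that $\rho\le C(\beta^{-1}+\epsilon)\le C/\beta$.

Next we test against the reward itself. By Lemma~\ref{lem:weak},
\[
\E r^2=\beta\E[r\Phi^\top\theta]-\langle r,\cL H_\theta\rangle-F_r(\theta)
\le C\beta(\rho+\epsilon).
\]
Hence
$\beta^{-1}|\widehat c-c|\le C(\sqrt{(\rho+\epsilon)x/\beta}+x/\beta)
\le C(\sqrt{\rho y}+y)$. Insert this bound, \eqref{eq:conc} and
\eqref{eq:newton} into
\[
\widehat\theta_u-\theta=\widehat A_u^{-1}
\bigl[(\widehat c-c)+(c-A_u\theta)+(A_u-\widehat A_u)\theta\bigr]
\]
to obtain \eqref{eq:eval}. \qed

\section{Comparison of Approximation Errors}\label{app:approx}

\begin{proof}[Proof of Proposition~\ref{prop:app}]
For (a), take $W=V^*$. Use
$|V^*-H_\theta|\le\max_a|Q^*-\Phi^\top\theta|$, the boundedness of $\bar\mu$,
and H\"older's inequality on $\cK$.

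For (b), let $\theta_u:=(\E\widehat A_u)^{-1}c$. We import three facts from
\cite{YZYZ}, all uniform in $u$, in large $\beta$ and in small $\dt$:
\begin{itemize}
\item $V_\dt^{\pi_u}$ is a $C^2$ solution of its evaluation equation, is
bounded by $r_{\max}/\beta$, and has first and second derivatives bounded by
$C$ (Proposition~B.5 and Lemma~E.1 there);
\item $\|Q_\dt^{\pi_u}-\Phi^\top\theta_u\|_{L^2(\mu)}\le C\eall$
(Theorem~4.6 there);
\item $\Phi$ is Lipschitz in the action on $B_{2R}\times\cA$ (Lemma~B.3 there).
\end{itemize}

By A4, the map $u\mapsto\E\widehat A_u$ is $C$-Lipschitz. So
$|\theta_u-\theta_v|\le C\beta^{-1}|u-v|\,|\theta_v|$. If $c\ne0$ and $\beta$
is large, $u\mapsto\theta_u/|\theta_u|$ is therefore a contraction of $\Sph$,
and we let $u$ be its fixed point. If $c=0$, let $u$ be arbitrary. In both
cases $\pi_u$ is greedy for $\theta:=\theta_u$. Take $W:=V_\dt^{\pi_u}$ and
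$f:=Q_\dt^{\pi_u}-\Phi^\top\theta$. Then $W-H_\theta=f^u$, and both $|f|$ and
$\eall$ are at most $C/\beta$. By Lemma~\ref{lem:incr},
\[
|Q_W-\Phi^\top\theta-f|\le C\dt/\beta .
\]
Let $\theta'$ attain the infimum in the definition of $\eall$ for this $u$.
The Gram bound gives $|\theta-\theta'|\le C\eall$, and so
$\|W-H_\theta\|_{L^\infty(\cK)}\le C\eall$. Thus
\[
\epsilon(W,\theta)\le C(\eall+\dt/\beta)
+\bigl\|\max_a|Q_W-\Phi^\top\theta|\bigr\|_{p,\Omega}.
\]

Put $\psi(s)^2:=\int f(s,a)^2\mu(s,a)\,da$, so that
$\|\psi\|_{L^2(\R^d)}\le C\eall$. By coverage, for a.e.\ $s\in B_{2R}$ every
action ball of radius $h$ contains an action with
$|f(s,a)|\le Cc_h^{-1/2}\psi(s)$. The function $Q_W-\Phi^\top\theta$ is
$C/\beta$-Lipschitz in the action. Hence
\[
\beta\max_a|Q_W-\Phi^\top\theta|
\le C\bigl[\min\{1,c_h^{-1/2}\beta\psi\}+h+\dt\bigr]
\quad\text{a.e.\ on }B_{2R}.
\]
Now use $\min\{1,t\}^p\le t^2$ and
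$\beta\eall\le C(c_h^{-1/2}\beta\eall)^{2/p}$. Under polynomial coverage,
choose $h$ to be a small multiple of $(\beta\eall)^{2/(p+q)}$, or let
$h\downarrow0$ if $\eall=0$.
\end{proof}

\section{Propagation through Policy Iteration}\label{app:pi}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
If $\rho\le y$, then \eqref{eq:curv} gives $\ell^{\pi_N}_\theta\le4Ly$. Suppose
that $\rho>y$, and put $z_k:=|u_k-u_*|\in[0,2]$. Normalization gives
$z_{k+1}\le2|\widehat\theta_{u_k}-\theta|/\rho$. This also holds when
$\widehat\theta_{u_k}=0$, because the right side is then $2$. By
\eqref{eq:eval} and $y\le\sqrt{\rho y}$,
\[
z_{k+1}\le\frac{C_1}\beta z_k^2+\xi,\qquad
\xi:=C_1\bigl(\eta_\beta+\sqrt{y/\rho}\bigr).
\]
Enlarge $\beta_0$ so that $\beta_0\ge8C_1$; this does not change $C_1$. The map
$z\mapsto C_1z^2/\beta$ is then increasing and $\frac12$-Lipschitz on $[0,2]$.
Its iterates from $2$ are $\bar z_k=2(2C_1/\beta)^{2^k-1}$. Therefore
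$(z_{k+1}-\bar z_{k+1})_+\le\frac12(z_k-\bar z_k)_++\xi$, and
\begin{equation}\label{eq:zN}
z_N\le2\Bigl(\frac{\beta_0}{4\beta}\Bigr)^{2^N-1}+2\xi .
\end{equation}
By \eqref{eq:curv}, $\ell_\theta^{\pi_N}\le L\rho z_N^2$. The claim follows from
$\rho\le C/\beta$, $\rho\xi^2\le C(\rho\eta_\beta^2+y)$ and
$2^{N+1}-2\ge2^N$.
\end{proof}

\section{Analysis of the Kernel-Tested Estimator}\label{app:kernel}

In this appendix A1--A3 hold with $\cO=\R^d$, and constants have the
dependence stated in Theorem~\ref{thm:kernel}. Let
\[
\Psi(z):=\Bigl(\Phi(z),\
\bigl(z^\alpha/\sqrt{\alpha!}\bigr)_{\alpha\in\mathbb N_0^{d+m}}\Bigr),\qquad
F:=F_\Psi,\qquad
\widehat F(\theta):=\frac1n\sum_{i=1}^n\Psi(z_i)\mathcal R_i(\theta).
\]
The map $\Psi$ takes values in a Hilbert space of square-summable sequences,
and its state derivatives of orders $0,1,2$ are bounded on $\cK\times\cA$.
Since $\Psi(z)\cdot\Psi(z')=k(z,z')$, the objective in \eqref{eq:kernel} equals
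$n^2|\widehat F(\theta)|^2$.

\subsection{Identification at every discount rate}

The values of $\Phi$ span $\R^{d_\phi}$. By continuity there are a radius
$R_\Phi$, actions $a_j$ and functions $\zeta_j\in C_c^\infty(B_{R_\Phi})$ such
that the vectors $\int\zeta_j\Phi(\cdot,a_j)\,ds$, $1\le j\le d_\phi$, form a
basis. Testing against the $\zeta_j$ and integrating by parts shows that, for
$w\in C^2(B_{R_\Phi})$ and $v\in\R^{d_\phi}$,
\begin{equation}\label{eq:inner}
\cL^aw=\beta\Phi^\top v\ \text{ on }B_{R_\Phi}\times\cA
\quad\Longrightarrow\quad
\beta|v|\le C_\Phi\sup_{B_{R_\Phi}}|w| .
\end{equation}
Here $C_\Phi$ depends only on $\Phi$ and on the $C^2$ bounds for $b$ and
$\Sigma$. Define
\begin{equation}\label{eq:R0}
R_0:=R_\Phi+T,\qquad
T:=\kappa^{-1}\bigl[1+\log(1+C_\Phi B_\Phi/\beta)\bigr].
\end{equation}

\begin{lemma}[Identification]\label{lem:ident}
Suppose that $\mu$ covers $B_{R_0}$, or that $\beta$ is sufficiently large.
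There is $c_0>0$, common to all models obeying the bounds in A1, such that
\[
|F(\theta)-F(\theta')|\ge c_0|\theta-\theta'|
\qquad\text{for all }\theta,\theta'\in\R^{d_\phi}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weak}, the $\Phi$-coordinates alone give the lower bound
$(\beta g_*-C)|\theta-\theta'|$, with $C$ independent of $\beta$. This settles
the case of large $\beta$. Under coverage we replace coercivity by compactness
and uniqueness, a device familiar from indefinite Galerkin problems
\cite{Schatz}.

\emph{Step 1: a limit.} Suppose that the claim fails. Then there are models
with generators $\cL_j$, and vectors $\theta_j\ne\theta_j'$, such that
\[
v_j:=\frac{\theta_j-\theta_j'}{|\theta_j-\theta_j'|},\qquad
w_j:=\frac{H_{\theta_j}-H_{\theta_j'}}{|\theta_j-\theta_j'|}
\]
satisfy $\beta\E[\Psi\Phi^\top v_j]-\langle\Psi,\cL_jw_j\rangle\to0$. Comparing
the two maxima gives $\min_a\Phi^\top v_j\le w_j\le\max_a\Phi^\top v_j$.

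Pass to a subsequence along which $v_j\to v\in\Sph$, $w_j\to w$ weakly-$*$ in
$L^\infty(\R^d)$, and the coefficients converge locally in $C^2$. The last
convergence follows from A1 and the Arzel\`a--Ascoli theorem. Denote the
limiting generator by $\cL$. It has the same ellipticity and $C^2$ bounds, so
\eqref{eq:barrier} and \eqref{eq:inner} hold for it. In the limit,
\begin{equation}\label{eq:sandwich}
\min_a\Phi(\cdot,a)^\top v\le w\le\max_a\Phi(\cdot,a)^\top v
\qquad\text{a.e.}
\end{equation}
Moreover $\int a^\alpha I_P(a)\,\nu(da)=0$ for all monomials $a^\alpha$ and
$P(s)$, where
\[
I_P(a):=\int\bigl[\beta\Phi^\top v\,\mu P-w\,\cL^{a*}(\mu P)\bigr]ds .
\]

\emph{Step 2: an equation for each action.} Each $I_P$ is bounded, and
polynomials are dense in $C(\cA)$. So there is a set $\cA_0$ of full
$\nu$-measure on which $I_P=0$ for every monomial $P$. Polynomials are dense in
$C^2$ of a cube containing $\cK$, so this extends to all $P\in C^2(\R^d)$.

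Fix $a\in\cA_0$ and let $U_a:=\{s:\mu(s,a)>0\}$. Taking
$P=\zeta/\mu(\cdot,a)$ gives
\begin{equation}\label{eq:veryweak}
\int w\,\cL^{a*}\zeta\,ds=\int f\zeta\,ds
\quad\text{for all }\zeta\in C_c^\infty(U_a),
\qquad f:=\beta\Phi(\cdot,a)^\top v .
\end{equation}
By density, \eqref{eq:veryweak} holds for all $\zeta\in H^2$ with compact
support in $U_a$.

\emph{Step 3: regularity.} Let $\chi\in C_c^\infty(U_a)$ and
$\psi\in C_c^\infty(\R^d)$. For large $\lambda$, the Lax--Milgram theorem
solves $(\lambda-\cL^{a*})\phi=\partial_i\psi$ on $\R^d$ with
$\|\phi\|_{H^1}\le C\|\psi\|_{L^2}$. Also $\phi\in H^2_{\rm loc}$, by
\cite[Theorem~8.8]{GT}. Use $\zeta=\chi\phi$ in \eqref{eq:veryweak}. The
commutator $[\cL^{a*},\chi]$ has order one, so
\[
\Bigl|\int\chi w\,\partial_i\psi\Bigr|
=\Bigl|\int(\lambda w-f)\chi\phi+\int w\,[\cL^{a*},\chi]\phi\Bigr|
\le C_\chi\|\psi\|_{L^2}.
\]
Thus $w\in H^1_{\rm loc}(U_a)$. Interior regularity
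\cite[Theorems~8.8 and~9.19]{GT} now gives $w\in C^2(U_a)$ and $\cL^aw=f$ on
$U_a$.

Since $\bar\mu>0$ on $B_{R_0}$, the sets $U_a$ with $a\in\cA_0$ cover this
ball. So $w$ has a $C^2$ version on $B_{R_0}$, and the equation
\begin{equation}\label{eq:classical}
\cL^aw(s)=\beta\Phi(s,a)^\top v
\end{equation}
holds $\mu$-a.e.\ on $B_{R_0}\times\cA$. Both sides are continuous, so by
coverage it holds everywhere on this set.

\emph{Step 4: the maximum principle.} By \eqref{eq:sandwich} and
\eqref{eq:classical},
\[
|w|\le B_\Phi,\qquad\min_a\cL^aw\le\beta w\le\max_a\cL^aw
\qquad\text{on }B_{R_0}.
\]
Fix $x\in B_{R_\Phi}$ and put $\varphi:=B_\Phi e^{-\kappa T}\varphi_x$. Then
$w\le\varphi$ on $\partial B(x,T)$. At a positive interior maximum of
$w-\varphi$ we would have $\cL^aw\le\cL^a\varphi\le\beta\varphi<\beta w$ for
every $a$, which is impossible. The same argument applies to $-w$. Hence
$|w|\le B_\Phi e^{1-\kappa T}$ on $B_{R_\Phi}$. Now \eqref{eq:inner} and
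\eqref{eq:R0} give $\beta\le C_\Phi B_\Phi e^{1-\kappa T}<\beta$, a
contradiction.
\end{proof}

\subsection{Sampling error for nonsmooth maxima}

\begin{lemma}\label{lem:dev}
If $\eta\le1$, then with probability at least $1-\delta$,
\[
|\widehat F(\theta)-F(\theta)|\le C\eta(1+|\theta|)
\qquad\text{for all }\theta\in\R^{d_\phi}.
\]
\end{lemma}

\begin{proof}
Let $P_t^a$ be the semigroup with the action held at $a$. For
$\zeta\in C_c^2(\R^d)$ and bounded continuous $f$,
\begin{equation}\label{eq:kolm}
\int\zeta\,(P_t^af-f)\,ds
=\int_0^t\!\!\int(\cL^{a*}\zeta)\,P_\tau^af\,ds\,d\tau .
\end{equation}
For $f\in C_b^\infty$ this is the backward Kolmogorov equation. The general
case follows by mollification and dominated convergence.

\emph{Bias.} Fix $u\in\Sph$ and $s$. The function $\Phi(\cdot,\pi_u(s))^\top u$
lies below $H_u$, touches it at $s$, and is bounded in $C^2$. Dynkin's formula
therefore gives $P_t^aH_u(s)-H_u(s)\ge-Ct$. Let $\zeta\ge0$ be a cutoff equal
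to one on $\cK$. By \eqref{eq:kolm}, $\int\zeta(P_t^aH_u-H_u)\,ds\le Ct$. These
two bounds together give
\begin{equation}\label{eq:L1}
\|P_t^aH_u-H_u\|_{L^1(\cK)}\le Ct .
\end{equation}
Put $Y_u:=\Psi(s,a)(H_u(s')-H_u(s))/\dt$. By \eqref{eq:kolm}, applied to the
coordinates of $\mu\Psi$, and by \eqref{eq:L1},
\[
|\E Y_u-\langle\Psi,\cL H_u\rangle|
=\Bigl|\frac1\dt\int_0^\dt\!\!\iint\cL^{a*}(\mu\Psi)\,
(P_t^aH_u-H_u)\,ds\,\nu(da)\,dt\Bigr|\le C\dt .
\]

\emph{Fluctuation.} Each $H_u$ is $C$-Lipschitz in the state, so
$|Y_u|\le C\dt^{-1/2}Z$. The function $f:=H_u-H_v$ satisfies
$\|f\|_\infty\le B_\Phi|u-v|$, so $|Y_u-Y_v|\le C|u-v|/\dt$. Using
\eqref{eq:kolm} for $f^2$ and \eqref{eq:L1} for $H_u$ and $H_v$, we find
\begin{align*}
\E(f(s')-f(s))^2
&=\iint\mu\bigl[(P^a_\dt f^2-f^2)-2f(P^a_\dt f-f)\bigr]ds\,\nu(da)\\
&\le C\dt\,(\|f\|_\infty^2+\|f\|_\infty)\le C\dt\,|u-v| .
\end{align*}
Thus Lemma~\ref{lem:chain} applies with $K=C\dt^{-1/2}$ and $K'=C/\dt$. It
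gives $\sup_u|(\E_n-\E)Y_u|\le C(\eta+\eta^2)$. By \eqref{eq:bern}, the
averages of the bounded variables $\Psi\Phi^\top$ and $r\Psi$ deviate from
their means by at most $C\sqrt{\Lambda/n}\le C\eta$. The claim follows because
$H_{\rho u}=\rho H_u$ for $\rho\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

Work on the event of Lemma~\ref{lem:dev}. Choose $\eta_0\le1$ so that the
constant of that lemma satisfies $C\eta_0\le c_0/2$. By Lemma~\ref{lem:ident},
$|\widehat F(\theta)|\ge c_0|\theta|/2-C$. Since $\widehat F$ is continuous, the
minimum in \eqref{eq:kernel} is attained.

Fix a comparison pair with error $\epsilon$. We may assume that
$\epsilon\le1$, since the value gap is at most $2r_{\max}/\beta$.
Lemma~\ref{lem:weak} gives $|F(\theta)|\le C\epsilon$, and hence
$c_0|\theta|\le|F(\theta)|+|F(0)|\le C$. Because
$|\widehat F(\widehat\theta)|\le|\widehat F(\theta)|$,
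\[
c_0|\widehat\theta-\theta|\le|F(\widehat\theta)|+|F(\theta)|
\le2|F(\theta)|+C\eta\bigl(2+2|\theta|+|\widehat\theta-\theta|\bigr).
\]
Absorbing the last term gives $|\widehat\theta-\theta|\le C(\epsilon+\eta)$.
The margin then yields
$\|\ell_\theta^{\widehat\pi}\|_{p,\Omega}\le CM(\epsilon+\eta^\gamma)$, and
Proposition~\ref{prop:master} completes the proof. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

If $Q^*=\Phi^\top\theta$ for the features \eqref{eq:features}, then It\^o's
formula gives
\begin{equation}\label{eq:pdl}
V^*(s)-V^\pi(s)=\E_s\int_0^\infty\beta e^{-\beta t}\ell_\theta^\pi(s_t)\,dt .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The models.} Put
\[
T:=\min\{1,1/\beta\},\qquad
\alpha:=\frac T3\sqrt{\frac{\log(1/(4\delta))}{n\dt}},\qquad
\lambda:=\|(1,\alpha)\|_\gamma\in[1,2].
\]
Both $\alpha$ and $\beta\alpha$ are at most $1/3$. Define
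\[
\theta_\pm:=\frac{(1,\pm\alpha)}\beta,\qquad
V:=\frac{g+\lambda v}\beta,\qquad
r:=g+va_1-\tfrac12V'',\qquad
b_\pm:=\pm\frac{\alpha va_2}{V'},
\]
with $b_\pm=0$ outside $[-3,3]$. Since $\beta V'\ge1$ on $[-3,3]$, A1 holds as
stated, and $|b_\pm|\le\beta\alpha$. We have
$r+b_\pm V'+\frac12V''=\beta\Phi^\top\theta_\pm$, whose maximum over $a$ is
$\beta V$. So $V^*=V$ in both models, and $Q^*=\Phi^\top\theta_\pm$.

The margin is automatic for $\gamma=1$. Let $\gamma>1$ and $\theta'\ne0$. Where
$v>0$, the greedy action for $\theta'$ has coordinates
$\operatorname{sgn}(\theta_j')(|\theta'_j|/\|\theta'\|_\gamma)^{\gamma-1}$. It
is therefore within $C(\beta|\theta'-\theta_\pm|)^{\gamma-1}$ of the greedy
action for $\theta_\pm$. This bound is trivial for $\theta'=0$. Now
\eqref{eq:greedy} gives the stated margin.

\emph{No policy is good in both models.} Fix a policy $\pi=(\pi^1,\pi^2)$, and
let $S_\pm:=\{s\in[-2,2]:\pm\pi^2(s)\le0\}$. On $S_\pm$,
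\[
\beta\ell^\pi_{\theta_\pm}=\lambda-\pi^1\mp\alpha\pi^2
\ge\lambda-1\ge\sqrt{1+\alpha^\gamma}-1\ge\alpha^\gamma/3 .
\]
Let $Y_\pm\in[0,1]$ be the fraction of the time interval $[0,T]$ that a path
spends in $S_\pm$. For Brownian motion started from $\varrho$ we have
$\E(Y_++Y_-)\ge\mathbb P(|B_1|\le1)>2/3$. So there is a sign
$\iota=\iota(\pi)$ with $\E Y_\iota\ge1/3$.

By Girsanov's theorem and Pinsker's inequality, the closed-loop law on $[0,T]$
in model $\iota$ is within $\beta\alpha\sqrt T/2\le1/6$ of the Brownian law in
total variation. Hence $Y_\iota$ has mean at least $1/6$ in that model, and
\eqref{eq:pdl} gives
\begin{equation}\label{eq:bad}
\|V^*-V^\pi\|_{1,\varrho}\ge\frac{T\alpha^\gamma}{18e}
\ge\frac{T\alpha^\gamma}{50}\qquad\text{in model }\iota(\pi).
\end{equation}

\emph{Testing.} Let $\mathbb P_\pm$ be the two laws of the batch and the
algorithm's randomness. The rewards agree, so Girsanov's theorem and the data
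processing inequality give
\[
\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le2n\dt(\beta\alpha)^2
\le\log(1/(4\delta)).
\]
The Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsybakov} states that
$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event
$E$. Take $E=\{\iota(\pi)=+\}$, where $\pi$ is the output. The sum is at least
$2\delta$, so in one of the two models $\iota(\pi)$ is the true sign with
probability at least $\delta$. Finally, use \eqref{eq:bad} and $3^\gamma\le9$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
(a) Take
\[
\theta=e_1/\beta,\qquad V=(g+v)/\beta,\qquad b=1+a_2,\qquad
r=g+va_1-bV'-\tfrac12V'' .
\]
As above, $V^*=V$ and $Q^*=\Phi^\top\theta$. The drift does not depend on the
state, so $\cL_\dt^af=\cL^af+\frac12\dt\,b^2f''$. Also
$\ell_\theta^{\pi_u}=v|u-e_1|^2/(2\beta)$. Therefore
\[
\beta\bigl(c-(\E\widehat A_u)\theta\bigr)=\dt\,\omega+O(|u-e_1|^2),\qquad
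\omega:=\tfrac12\E\bigl[\Phi\,b^2(g+v)''\bigr].
\]
By symmetry of the action law, $\omega_2=\E[a_2^2]\,\E[v(g+v)'']>0$.

For the population algorithm, the proof of \eqref{eq:zN} applies with $y=0$
and $\eta_\beta=\dt/\beta$. It gives $|u_N-e_1|\le C\dt/\beta$ for all large
$N$. Since $(\E\widehat A_u)^{-1}=\beta^{-1}G^{-1}+O(\beta^{-2})$, for these
$N$ we obtain
\[
\beta(\E\widehat A_{u_N})^{-1}c
=e_1+\frac\dt\beta\bigl(G^{-1}\omega+O(\beta^{-1})\bigr).
\]
The matrix $G$ is diagonal, so $|u_{N+1}-e_1|\ge C^{-1}\dt/\beta$ for large
$\beta$. The closed-loop drift is at most $2$ in absolute value, so
$\E_s\,v(s_t)\ge C^{-1}$ for $|s|\le1$ and $t\le1/\beta$. Now \eqref{eq:pdl}
bounds the gap below by $C^{-1}|u_{N+1}-e_1|^2/\beta$.

(b) Take $b=0$ and $r=\beta\alpha(1-|a|^2)$. Then $V^*=\alpha$ and
$V^{\pi_u}=0$ for every $u\in\Sph$, while $\epsilon(0,0)\le2\alpha$.
\end{proof}

\end{document}
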